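\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\capa}{\operatorname{cap}}
\begin{document}

\title{Semi-tractability of Brownian optimal stopping and the depth of nested simulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how the cost of solving a continuous time optimal stopping problem
by Monte Carlo depends on the number $q$ of levels of nested simulation. The
state process is a Brownian motion in dimension $d\geq3$, the reward ranges over
the nonnegative functions in the unit ball of $C^{\alpha}$, and an algorithm may
evaluate the reward only on its simulated paths, which form at most $q+1$
generations. We prove that, up to a logarithmic factor, every such algorithm
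needs $\varepsilon^{-(d-2)/(\alpha(q+1))}$ paths to reach worst case accuracy
$\varepsilon$, however adaptively it places its restarts. This exponent is
attained up to an absolute additive constant, by an algorithm of theoretical
interest only. Hence the smallest semi-tractability index, in the sense of
Belomestny, Kaledin and Schoenmakers, is exactly $1/(\alpha(q+1))$. In
particular, no bounded depth gives semi-tractability in this model, and for
$\alpha=1$ the index $2$ of their weighted stochastic mesh is sharp.
\end{abstract}

\section{Introduction}

Optimal stopping problems in many dimensions, such as the valuation of American
options on several assets, are usually solved by simulation. The available
methods differ in how often they restart. Regression methods \cite{LS} and the
stochastic mesh \cite{BG04} use independent paths from the initial state. The
primal-dual method of Andersen and Broadie \cite{AB} launches inner paths from
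points of outer paths. Policy iteration \cite{KS} and the expansion of Chen and
Goldberg \cite{CG} add a further level of nesting with each iteration. In this
paper we ask how much each level can gain.

Our measure of efficiency is due to Belomestny, Kaledin and Schoenmakers
\cite{BKS}. If accuracy $\varepsilon$ in dimension $d$ costs
$\mathcal{C}(\varepsilon,d)$, their \textit{semi-tractability index} is
\begin{equation}
\Gamma=\limsup_{d\to\infty}\limsup_{\varepsilon\to0}
\frac{\log\mathcal{C}(\varepsilon,d)}{d\log(1/\varepsilon)},\label{index}
\end{equation}
and semi-tractability means $\Gamma=0$. They show that, under Gaussian bounds on
known transition densities, their weighted stochastic mesh (WSM) has $\Gamma=0$
for a fixed number of stopping dates. No nesting is needed for this. In
continuous time, with a Lipschitz reward, their bound for the WSM is of order
$\varepsilon^{-(2d+14)}$ up to logarithms, which gives the index $2$. This leaves
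open whether a finer analysis, better weights, or a few levels of nesting would
bring the index back to zero.

We show that they would not. Consider a Brownian motion in dimension $d\geq3$ and
rewards with $\alpha$ bounded derivatives. Suppose that the reward is evaluated
only on simulated paths, with at most $q$ levels of nesting. Then the least worst
case cost satisfies
\begin{equation}
c\,\varepsilon^{-\frac{d-2}{\alpha(q+1)}}\log^{-C}(1/\varepsilon)
\leq\mathcal{C}_{q}(\varepsilon,d)\leq
C\,\varepsilon^{-\frac{d}{\alpha(q+1)}-c_{0}}\label{main}
\end{equation}
for small $\varepsilon$, where $c,C>0$ do not depend on $\varepsilon$ and $c_0$
is absolute. The optimal index is therefore $1/(\alpha(q+1))$. The lower bound is
our main result. It allows adaptive restarts and unlimited computation.

Earlier lower bounds are of a different kind. Glasserman and Yu \cite{GY} treat a
particular regression method. Belomestny \cite{B11} and Wu and Rus \cite{WR} prove
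minimax bounds for a fixed number of dates, when an unknown law is observed
through independent trajectories. Chen and Goldberg \cite{CG} show that $k$
levels of their own expansion have worst case error of order $1/k$. For control
problems, Belomestny \cite{B26} obtains an exponent proportional to the dimension
by hiding a reward to which the controller can steer. A stopper cannot steer, and
a single small hidden bump has almost no effect on the value. We know of no
earlier lower bound that covers all algorithms of a given nesting depth and
relates that depth to the dimension.

Our examples consist of many small bumps arranged on $q+1$ widely separated
scales. At each scale, the decision whether to stop at a central bump computes
the logical OR of bits that are stored at the next smaller scale. We show that
each scale takes one more generation of paths to read. Several ingredients are
borrowed. Priors with matching moments were used for nonsmooth functionals by
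Lepski, Nemirovski and Spokoiny \cite{LNS}, and for stopping values in \cite{WR}.
The use of perfect squares in our priors follows \v{S}palek's dual polynomial for
OR \cite{Sp}, and the interpretation of such priors as secret sharing is from
\cite{BIVW}. The near additivity of the capacities of dilute balls is classical,
see \cite{RT}.

Section~\ref{sec:cont} defines the algorithms and states the bounds.
Section~\ref{sec:disc} gives a discrete time result that is needed for the upper
bound. The proofs are in Section~\ref{sec:proofs}.

\section{Nested simulation for continuous time optimal stopping}
\label{sec:cont}

Fix $T>0$, $r\geq0$ and an integer $\alpha\geq1$. Let $W$ be a standard Brownian
motion in $\mathbb{R}^{d}$, $d\geq3$, with $W_0=0$. Let $\mathcal{F}_{\alpha}$ be
the set of $C^{\alpha}$ functions $f:\mathbb{R}^{d}\to[0,1]$ whose derivatives
$D^{j}f$, $1\leq j\leq\alpha$, have operator norm at most $1$ everywhere. We want
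to compute
\[
U^{\star}(f)=\sup_{\tau\leq T}\E\left[e^{-r\tau}f(W_{\tau})\right],
\qquad f\in\mathcal{F}_{\alpha},
\]
where $\tau$ runs over stopping times. These problems satisfy the assumptions of
\cite[Section 3]{BKS}. A lower bound for them also holds for any larger class of
diffusions and rewards.

\subsection{Depth and cost}

An \textit{algorithm of depth $q$ with $N$ paths} draws at most $N$ Brownian
paths, one after another. Each has fresh independent increments and runs until
time $T$. A path is started in one of two ways:
\begin{itemize}
\item at time $0$ from the origin, in which case it has \textit{generation} $0$;
\item at some time $t$ from the position at time $t$ of an earlier path of
generation $j<q$, in which case it has generation $j+1$.
\end{itemize}
The algorithm may inspect these paths in full, and may evaluate $f$ and its
derivatives at any of their points. It has no other access to $f$. Each choice,
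and the output $\overline{U}$, may be any measurable function of the previous
observations and of auxiliary random numbers. Thus the depth restricts only where
$f$ is evaluated, and not how the values are processed.

The WSM and the usual regression methods have depth $0$, and the method of
\cite{AB} has depth $1$. A fixed number of iterations of \cite{KS} or \cite{CG}
has bounded depth.

The algorithm has \textit{accuracy} $\varepsilon$ if
$\E|\overline{U}-U^{\star}(f)|\leq\varepsilon$ for all $f\in\mathcal{F}_{\alpha}$.
Its \textit{cost} is the maximal total number of paths, random numbers,
evaluations of $f$ and elementary operations on real numbers that it uses. We
write $\mathcal{C}_{q}(\varepsilon,d)$ for the least cost of an algorithm of depth
$q$ and accuracy $\varepsilon$. Unless stated otherwise, $c$ and $C$ denote
positive constants that depend only on $d,q,\alpha,T,r$.

\subsection{Error and complexity bounds}

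The first result charges an algorithm for its paths only.

\begin{thm}
\label{lower}
Let $d\geq3$ and $q\geq0$, and let $N$ be sufficiently large. For every algorithm
of depth $q$ with $N$ paths there is an
$f\in\mathcal{F}_{\alpha}\cap C_{c}^{\infty}(\mathbb{R}^d)$ such that
\[
\PP\left(|\overline{U}-U^{\star}(f)|\geq
N^{-\frac{\alpha(q+1)}{d-2}}(\log N)^{-C}\right)\geq\frac13 .
\]
\end{thm}

The dependence on $q$ and $\alpha$ in this bound is the correct one.

\begin{thm}
\label{upper}
There is an absolute constant $c_{0}$ such that, for all $d\geq3$, $q\geq0$ and
$0<\varepsilon<1$,
\[
\mathcal{C}_{q}(\varepsilon,d)\leq C\varepsilon^{-\frac{d}{\alpha(q+1)}-c_{0}}.
\]
\end{thm}

The two theorems give \eqref{main}, and hence the following.

\begin{cor}
\label{corindex}
The smallest index \eqref{index} of algorithms of depth $q$ on
$\mathcal{F}_{\alpha}$ is
\[
\Gamma_{q}=\frac{1}{\alpha(q+1)}.
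\]
If depth $q_{d}$ is allowed in dimension $d$, then index $0$ is attainable if and
only if $q_{d}\to\infty$. An exponent of $1/\varepsilon$ that is bounded in $d$ is
attainable if and only if $\inf_{d}(q_{d}+1)/d>0$.
\end{cor}

For Brownian motion the Euler scheme is exact, so Theorem~\ref{lower} with $q=0$
applies to the WSM.

\begin{cor}
Let $\alpha=1$. For any choice of time step, truncation and weights, a mesh on
$N$ independent paths with small accuracy $\varepsilon$ has
$N\geq c\,\varepsilon^{-(d-2)}\log^{-C}(1/\varepsilon)$. If it computes all $N^{2}$
weights between two dates, its index is at least $2$. So the value $2$ obtained
for the WSM in \cite{BKS} cannot be lowered.
\end{cor}

\subsection{Known reward and unknown dynamics}

In applications the reward is often given by a simple formula. The obstruction
then moves into the coefficients, and access to transition densities on the mesh
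does not remove it. Let $\mathcal{D}_{\alpha}$ be the class of diffusions
\[
dX_{t}=b(X_{t})\,dt+\sigma(X_{t})\,dW_{t},\qquad X_{0}=0,
\]
for which $b$, $\sigma-I$ and their derivatives up to order $\alpha$ have norm at
most $1/2$.

\begin{cor}
\label{cordyn}
Let $d\geq3$. Suppose that an algorithm draws exact paths of an unknown
$X\in\mathcal{D}_{\alpha}$ with depth $q$. Its only further information consists of
$b$ and $\sigma$ on these paths and the exact transition densities between their
points. If it estimates $\sup_{\tau\leq T}\E[X_{\tau}^{1}]$ with small accuracy
$\varepsilon$ on all of $\mathcal{D}_{\alpha}$, then it uses at least
\[
c\,\varepsilon^{-\frac{d-2}{(\alpha+2)(q+1)}}\log^{-C}(1/\varepsilon)
\]
paths.
\end{cor}

\paragraph{Discussion}

Table~\ref{tab} lists the indices for $\alpha=1$. Up to logarithms the WSM uses
$\varepsilon^{-(d+6)}$ paths in \cite{BKS}. Its number of paths therefore has the
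best possible index at depth $0$, and the factor $2$ comes only from forming all
pairs.

Theorem~\ref{lower} also explains why the discrete time bound of \cite{BKS}
contains a power of the number $L$ of dates that grows with $d$. The value with
$L$ equidistant dates is within $CL^{-1/2}$ of $U^{\star}(f)$. So if a method of
depth $q$ solves these discrete problems on $\mathcal{F}_1$ with
$CL^{a}\varepsilon^{-a'}$ paths, then $2a+a'\geq(d-2)/(q+1)$.

The algorithm behind Theorem~\ref{upper} is not practical, and $c_{0}$ is very
large. It runs an auxiliary simulation of unbounded depth, and obtains each reward
value that this simulation requests by steering $q+1$ generations of paths towards
the requested point. It shows that the index in Theorem~\ref{lower} cannot be
improved within the model. We do not claim that the schemes of \cite{AB,CG,KS}
attain $\Gamma_q$.

\begin{table}[ht]
\centering
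\begin{tabular}{|c|c|c|c|c|}
\hline
WSM & depth $0$ & depth $1$ & depth $q$ & depth $q_{d}\to\infty$\\
\hline
$2$ & $1$ & $1/2$ & $1/(q+1)$ & $0$\\
\hline
\end{tabular}
\caption{The index of the WSM and the optimal index at each depth, for Brownian
motion and rewards in $\mathcal{F}_{1}$.\label{tab}}
\end{table}

\section{Discrete time problems with unrestricted restarts}
\label{sec:disc}

Let $(Z_{l})_{l=0}^{L}$, $L\geq1$, be a Markov chain whose transitions can be
sampled from any state. Let $g_{l}$ be reward functions with values in $[0,1]$,
and put
\[
U_{l}(z)=\sup_{l\leq\tau\leq L}\E[g_{\tau}(Z_{\tau})\,|\,Z_{l}=z].
\]
For Theorem~\ref{upper} we need to estimate $U_{l}(z)$ from a number of reward
values that is polynomial in both $L$ and the inverse accuracy. The schemes of
\cite{CG} and \cite{AAIKS} have cost exponential in the inverse accuracy, so we
prove what is needed here.

\begin{prop}
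\label{poly}
There are absolute constants $c_{1},c_{2}$ with the following property. For any
$l$, $z$ and $\delta\in(0,1]$, one can compute a number that is within $\delta$ of
$U_{l}(z)$ with probability at least $3/4$, using at most $c_{2}(L/\delta)^{c_{1}}$
transitions, reward evaluations and elementary operations.
\end{prop}

The proof alternates between discarding stopping dates and subtracting an
approximate martingale. The second operation comes from the dual approach of
Rogers \cite{Ro} and Haugh and Kogan \cite{HK}. Repeated martingale corrections
are also the basis of \cite{CG,AAIKS}.

\section{Proofs}
\label{sec:proofs}

Notation introduced in a proof is local to that proof.

\subsection{Proof of Theorem~\ref{lower}}

Put $n=d-2$ and let $N$ be large. We call a positive quantity \textit{moderate} if
it is at least $(\log N)^{-C}$. Balls $B(y,s)$ are closed. We use the formula
\begin{equation}
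\PP_{x}(W\text{ ever hits }B(y,s))=\min\{1,(s/|x-y|)^{n}\}\label{hit}
\end{equation}
and the Poisson kernel of the exterior of a ball, see \cite[Chapter 3]{MP}. Set
\[
k=\lceil(q+2)\log_{2}N\rceil,\qquad m=k^{2},\qquad\rho=\frac{1}{64m^{2}}.
\]
Steps 1--5 construct two priors on rewards with separated values. Steps 6 and 7
show that an algorithm of depth $q$ cannot tell them apart.

\paragraph{Step 1: capacities.}
For continuous $f\geq0$ with compact support let
\[
\cR f(x)=\sup_{\tau}\E_{x}[f(W_{\tau});\,\tau<\infty].
\]
The operator $\cR$ is monotone and subadditive, and it commutes with translations
and dilations. The function $\cR f$ is the least excessive majorant of $f$
\cite[Chapter 3]{Sh}. In particular, for every stopping time $H$,
\begin{equation}
\cR f(x)\geq\E_{x}[\cR f(W_{H});\,H<\infty].\label{exc}
\end{equation}
Equality holds if $H$ is the entrance time of a closed set containing the support
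of $f$, since no reward is available before $H$. Also, $f\leq h\leq\cR f$ implies
$\cR h=\cR f$.

Let $\mathcal{B}$ be the set of continuous $f:\mathbb{R}^{d}\to[0,1]$ with support
in the open unit ball. For $f\in\mathcal{B}$ let $\capa(f)\in[0,1]$ be the mean of
$\cR f$ over the unit sphere. From a point $x$ with $|x|>1$, the hitting
distribution of this sphere has density $(|x|^{2}-1)/|x-y|^{d}$ with respect to the
uniform probability. Hence
\begin{equation}
\bigl|\cR f(x)-\capa(f)|x|^{-n}\bigr|\leq C|x|^{-n-1},\qquad|x|\geq2.\label{far}
\end{equation}
Fix a smooth $\psi\in\mathcal{B}$ with $\psi=1$ on $B(0,1/2)$. By \eqref{hit},
$\capa(\psi)\geq2^{-n}$.

\paragraph{Step 2: two laws on $\{0,1\}^{m}$.}
Let $J+k$ be binomial with parameters $2k$ and $1/2$. Given $J$, let
$\xi\in\{0,1\}^{m}$ be uniform among the vectors with exactly $J^{2}$ ones. Denote
by $\nu_{\rm ev}$ and $\nu_{\rm odd}$ the laws of $\xi$ given that $J$ is even and
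odd, respectively. Both events have probability $1/2$, so
\begin{equation}
\nu_{\rm odd}(\xi=0)=0,\qquad
\nu_{\rm ev}(\xi=0)=2\binom{2k}{k}4^{-k}\geq k^{-1/2}.\label{or}
\end{equation}
Moreover, \emph{any $k-1$ coordinates have the same joint law under $\nu_{\rm ev}$
and $\nu_{\rm odd}$}. Indeed, given $J$, the probability that $v<k$ specified
coordinates all equal one is $\prod_{j<v}(J^{2}-j)/(m-j)$. This is a polynomial
$p(J)$ of degree less than $2k$. Now $\E[(-1)^{J}p(J)]$ is a multiple of a finite
difference of $p$ of order $2k$, so it vanishes. The claim follows by inclusion
and exclusion.

\paragraph{Step 3: dilute arrays.}
For $j=1,\ldots,m$ define the \textit{compartment}
\[
S_{j}=B(y_{j},2\rho),\qquad y_{j}=\Bigl(\frac14+\frac{j}{4m}\Bigr)e_{1}.
\]
The compartments are disjoint and lie in $\{1/5<|x|<1\}$. A point of $S_{i}$ is at
distance at least $1/(8m)$ from $y_{j}$ for $j\neq i$. So \eqref{hit} gives
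\begin{equation}
\PP_{x}\Bigl(W\text{ hits }\bigcup_{j\neq i}S_{j}\Bigr)\leq m(16m\rho)^{n}
\leq\frac14,\qquad x\in S_{i}.\label{quarter}
\end{equation}
Given $\kappa\in(0,1/20]$ and $P\geq C\kappa^{-n}$ with $C$ large, put
\[
K=\lfloor(\kappa P)^{1/d}\rfloor,\qquad\Delta=\frac{\rho}{2\sqrt{d}K},\qquad
s=\rho P^{-1/n},\qquad w=K^{d}s^{n}.
\]
Then $s\leq\kappa$, $s/\Delta\leq2\sqrt d\,P^{1/d-1/n}\leq1/4$ and
\begin{equation}
2^{-d}\kappa\rho^{n}\leq w\leq\kappa\rho^{n}.\label{w}
\end{equation}
Let $x_{a}$ run through the points of the $m$ grids
$y_{j}+\Delta\{1,\ldots,K\}^{d}$, and let $B_{a}=B(x_{a},s)$. These balls are
disjoint, and each compartment contains $K^{d}$ of them. If $B_a\subset S_j$, then
$|x_{a}-y_{j}|\leq\rho/2$, and so
\begin{equation}
\PP_{x}(W\text{ hits }B_{a})\leq(s/\rho)^{n}=1/P,\qquad x\notin S_{j}.\label{rare}
\end{equation}
For any $f_{a}\in\mathcal{B}$, consider the \textit{array} $F=\sum_{a}F_{a}$ with
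$F_{a}(x)=f_{a}((x-x_{a})/s)$. We claim that there is a $C_{1}\geq1$, depending
only on $d$, such that
\begin{equation}
\sup_{|x|\leq\kappa}|\cR F(x)-\Sigma|\leq C_{1}m^{2}\kappa w,\qquad
\Sigma=\sum_{a}\Bigl(\frac{s}{|x_{a}|}\Bigr)^{n}\capa(f_{a}).\label{add}
\end{equation}

To see this, first let $z\in B_{a}$. We treat the balls in the same compartment by
\eqref{hit} and the others by \eqref{rare}, and get
\[
\sum_{a'\neq a}\PP_{z}(W\text{ hits }B_{a'})\leq
\Bigl(\frac{2s}{\Delta}\Bigr)^{n}
\sum_{\substack{v\in\mathbb{Z}^{d}\\0<|v|_{\infty}\leq K}}|v|^{-n}+\frac{mK^{d}}{P}
\leq\frac{CK^{n+2}+mK^d}{P}\leq Cm\kappa .
\]
Now let $|x|\leq\kappa$, so that $|x-x_{a}|\geq1/8$ for all $a$. Let $H_{a}$ be the
entrance time of $B_{a}$ and $H=\min_{a}H_{a}$. By \eqref{exc} and its equality
case,
\[
\cR F(x)\geq\sum_{a}\E_{x}[\cR F_{a}(W_{H_{a}});\,H=H_{a}<\infty]
\geq\sum_{a}\cR F_{a}(x)-\sum_{a}\PP_{x}(H<H_{a}<\infty).
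\]
By the strong Markov property at $H$, the last sum is at most
$Cm\kappa\,\PP_{x}(H<\infty)\leq Cm\kappa\cdot8^{n}mw$. In the other direction,
$\cR F\leq\sum_{a}\cR F_{a}$. Finally, \eqref{far} and $s\leq\kappa$ give
\[
\bigl|\cR F_{a}(x)-(s/|x_{a}|)^{n}\capa(f_{a})\bigr|\leq Cs^{n}\kappa .
\]
Summing over the $mK^{d}$ balls proves \eqref{add}.

\paragraph{Step 4: cells.}
For $i=0,\ldots,q+1$ we construct two random elements of $\mathcal{B}$, the
\textit{cells of order $i$} of \textit{types} $0$ and $1$, with the following
property:
\begin{quote}
The mean capacity of type $1$ exceeds that of type $0$ by at least a moderate
number $\gamma_{i}\leq1$.
\end{quote}
The cell of order $0$ and type $\chi$ is $\chi\psi$, and $\gamma_{0}=2^{-n}$. Cells
of order $0$ are also called \textit{leaves}.

Suppose that order $i-1$ has been constructed. Write $\gamma=\gamma_{i-1}$ and take
$\kappa=\gamma/(20C_{1}m^{2})$, which is moderate. For $\xi\in\{0,1\}^{m}$, let
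$F_{\xi}$ be the array whose entries $f_{a}$ are independent cells of order $i-1$,
those in $S_{j}$ being of type $\xi_{j}$.

Let $\Sigma_{0}$ be the mean of $\Sigma$ when $\xi=0$. Since $|x_{a}|\leq1$, the
mean of $\Sigma$ is at least $\Sigma_{0}+\gamma w$ for every $\xi\neq0$. For fixed
$\xi$, the variance of $\Sigma$ is at most
$mK^{d}(5s)^{2n}=25^{n}mw^{2}/K^{d}$. By Chebyshev's inequality, $\Sigma$ is within
$\gamma w/5$ of its mean outside an event of probability at most
\[
\pi=\frac{Cm}{\gamma^{2}\kappa P}.
\]
Put $\theta=\Sigma_{0}+\gamma w/2$, and note that $\theta\leq2m(5\rho)^{n}\leq1$. By
\eqref{add}, for each $\xi$ we have with probability at least $1-\pi$, everywhere
on $B(0,\kappa)$,
\begin{equation}
\cR F_{\xi}\leq\theta-\frac{\gamma w}{4}\quad\text{if }\xi=0,\qquad
\cR F_{\xi}\geq\theta+\frac{\gamma w}{4}\quad\text{if }\xi\neq0.\label{sep}
\end{equation}

Now introduce the central bump $h=\theta\psi(\cdot/\kappa)$, whose support is
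disjoint from the compartments. Let
\[
D=\capa(F_{\xi}+h)-\capa(F_{\xi})\in[0,1],
\]
and suppose that \eqref{sep} holds. If $\xi\neq0$, then
$F_{\xi}+h\leq\cR F_{\xi}$, so $D=0$.

If $\xi=0$, then $\cR(F_{\xi}+h)-\cR F_{\xi}\geq\gamma w/4$ on $B(0,\kappa/2)$. By
\eqref{hit} and the strong Markov property, a path from the unit sphere hits
$B(0,\kappa/2)$ before any compartment with probability at least
\[
(\kappa/2)^{n}-m(4\rho)^{n}(5\kappa/2)^{n}\geq\tfrac12(\kappa/2)^{n}.
\]
Apply \eqref{exc} at the entrance time of $B(0,\kappa/2)\cup\bigcup_{j}S_{j}$, as an
inequality for $F_{\xi}+h$ and as an equality for $F_{\xi}$. This gives
$D\geq\gamma w(\kappa/2)^{n}/8$.

Combining the two cases with \eqref{or} and \eqref{w}, we obtain
\[
\E_{\nu_{\rm ev}}D\geq G-\pi,\qquad\E_{\nu_{\rm odd}}D\leq\pi,\qquad
G=2^{-d-3}k^{-1/2}\gamma\kappa\rho^{n}(\kappa/2)^{n}.
\]
The number $G$ is moderate and does not depend on $P$. We choose
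\[
P=(\log N)^{C}\ \text{ for }i=1,\qquad P=N\ \text{ for }i\geq2,
\]
with $C$ large. In both cases $P$ is admissible in Step 3 and $\pi\leq G/4$. So the
means of $D$ under the two laws differ by at least $G/2$.

It follows that at least one of the two designs $F_{\xi}$ and $F_{\xi}+h$ has mean
capacities under $\nu_{\rm ev}$ and $\nu_{\rm odd}$ that differ by at least $G/4$.
Fix such a design. The two cells of order $i$ are this design with
$\xi\sim\nu_{\rm ev}$ and with $\xi\sim\nu_{\rm odd}$. The one with the larger mean
capacity is called type $1$, and $\gamma_{i}=G/4$.

\paragraph{Step 5: the priors.}
For $\chi\in\{0,1\}$ let $F$ be one more array as in Step 4, with
$\gamma=\gamma_{q+1}$ and $P=N$. Its entries are independent cells of order $q+1$,
all of type $\chi$, and it has no central bump. Then \eqref{sep} holds for
$\cR F(0)$, with $\xi=(\chi,\ldots,\chi)$, with probability $1-o(1)$.

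We shrink $F$ to remove the effect of the horizon and of discounting. Let
$0<\ell\leq\min(1,T)$. By \eqref{hit}, the probability that $W$ visits $B(0,\ell)$
after time $\ell$ is at most $\E[(\ell/|W_{\ell}|)^{n}]\leq C\ell^{n/2}$. Replacing
any $\tau$ by $\tau\wedge\ell$ therefore shows that
\[
\cR F(0)-r\ell-C\ell^{n/2}\leq U^{\star}(F(\cdot/\ell))\leq\cR F(0).
\]
Choose $\ell=c(\gamma w)^{2}$ so that the two bounds differ by at most $\gamma w/8$.
This $\ell$ is moderate.

The function $F(\cdot/\ell)$ is a sum of translated and dilated copies of $\psi$,
with disjoint supports and heights in $[0,1]$. The value $P=N$ was used at exactly
$q+1$ scales, and all other scale factors are moderate. So all these bumps have
radius at least $\delta=N^{-(q+1)/n}(\log N)^{-C}$, and
\[
f=A\,F(\cdot/\ell),\qquad A=c\,\delta^{\alpha},
\]
belongs to $\mathcal{F}_{\alpha}\cap C_c^\infty$. Let $\Pi_{\chi}$ be its law. With
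probability $1-o(1)$,
\begin{equation}
U^{\star}(f)\leq A\theta-\frac{A\gamma w}{8}\ \text{ under }\Pi_{0},\qquad
U^{\star}(f)\geq A\theta+\frac{A\gamma w}{8}\ \text{ under }\Pi_{1}.\label{gap}
\end{equation}
The positions of all cells and compartments, and all central bumps, are
deterministic and common to both priors. Thus $f$ is determined by the types of
its leaves. From now on we identify a cell with the ball that it occupies.

\paragraph{Step 6: the paths leave the largest cells hidden.}
Given a set $\Lambda$ of leaves, call a leaf \textit{hidden} if it is not in
$\Lambda$. Call a cell of order $i\geq1$ \textit{hidden} if, outside at most $k-1$
of its $m$ compartments, all its cells of order $i-1$ are hidden.

Run the algorithm on any $f$ in the support of either prior, and let $\Lambda$ be
the set of leaves touched by its paths. We claim that all cells of order $q+1$ are
hidden with probability $1-o(1)$, uniformly in $f$ and in the algorithm.

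Fix a cell $Q$ of order at least $1$, and let $S(Q)$ be the smallest compartment
that contains it. For the $j$th path, let $X_{j}$ be the number of compartments of
$Q$ that it touches if it starts outside $S(Q)$. Otherwise let $X_{j}=0$. The array
containing $Q$ has $P=N$. So \eqref{rare}, \eqref{quarter} and the strong Markov
property give, conditionally on everything that precedes the $j$th path,
\[
\PP(X_{j}\geq v\,|\,\text{past})\leq N^{-1}4^{1-v}\quad(v\geq1),\qquad
\E[2^{X_{j}}\,|\,\text{past}]\leq1+2/N .
\]
Hence $\PP(\sum_{j}X_{j}\geq k)\leq e^{2}2^{-k}\leq e^2N^{-q-2}$. There are at most
$(q+1)(mN)^{q+1}$ cells of order at least $1$. So with probability $1-o(1)$ the
following holds for every such cell $Q$:
\begin{itemize}
\item[$(*)$] The paths that start outside $S(Q)$ together touch at most $k-1$
compartments of $Q$.
\end{itemize}
Assume this. We show by induction on $i$ that \emph{a cell $Q$ of order $i$ is
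hidden if no path of generation less than $q+1-i$ touches $S(Q)$}.

For $i=0$ the hypothesis says that no path at all touches $S(Q)$, so $Q$ is hidden.
Let $i\geq1$. A path of generation at most $q+1-i$ starts at the origin or on a
path of smaller generation, and hence outside $S(Q)$. By $(*)$, all but at most
$k-1$ compartments of $Q$ are untouched by such paths. The cells of order $i-1$ in
the untouched compartments satisfy the hypothesis, so they are hidden. Thus $Q$ is
hidden.

For $i=q+1$ the hypothesis is void, and the claim follows.

\paragraph{Step 7: hidden cells carry no information.}
Fix a deterministic set $\Lambda$. If a cell is hidden, then the joint law of the
types of its leaves in $\Lambda$ does not depend on the type of the cell. This is
trivial at order $0$. At order $i$, the compartments are independent given $\xi$.
By induction, in a compartment $S_{j}$ whose cells are all hidden, the law of the
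leaves in $\Lambda$ does not depend on $\xi_{j}$. The remaining compartments
involve at most $k-1$ coordinates of $\xi$, and Step 2 applies.

Now fix the increments of all $N$ paths and the auxiliary random numbers of the
algorithm. The run is then a function of the leaf types. If a run touches the set
$\Lambda$, then every assignment of types that agrees with the given one on
$\Lambda$ produces the same run. So the assignments are partitioned into cylinder
sets, on each of which $\Lambda$ and $\overline{U}$ are constant. A cylinder for
which all cells of order $q+1$ are hidden has the same probability under $\Pi_{0}$
and $\Pi_{1}$. We average over the fixed randomness and use Step 6. It follows that
the laws of $\overline{U}$ under the two priors are at total variation distance
$o(1)$. Therefore
\[
\PP_{\Pi_{0}}(\overline{U}\geq A\theta)+\PP_{\Pi_{1}}(\overline{U}<A\theta)\geq1-o(1).
\]
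By \eqref{gap}, under one of the priors the error is at least $A\gamma w/8$ with
probability at least $1/2-o(1)$. The same then holds for some $f$ in its support.
Since $A\gamma w/8\geq N^{-\alpha(q+1)/n}(\log N)^{-C}$, the theorem is proved.

\subsection{Proof of Theorem~\ref{upper}}

It suffices to reach accuracy $C\varepsilon$ for small $\varepsilon$. Put
$L=\lceil\varepsilon^{-2}\rceil$, $h=T/L$ and $R^{2}=4T\log(1/\varepsilon)$. Rounding
a stopping time up to a multiple of $h$ changes its expected reward by at most
$rh+\sqrt{dh}\leq C\varepsilon$. Doob's inequality for $\exp(|W_{t}|^{2}/(4T))$
gives $\PP(\sup_{t\leq T}|W_{t}|>R)\leq2^{d/2}\varepsilon$.

\paragraph{Step 1: steering.}
Let $|y|\leq R+1$ and let $\varrho>0$ be small. Draw paths of generation $0$ until
one is within $\varrho$ of $y$ at time $T/2$. Each attempt succeeds with probability
at least $c\varrho^{d}e^{-(R+2)^{2}/T}\geq c\varrho^{d}\varepsilon^{8}$.

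For $j=1,\ldots,q$, suppose that a point within $\varrho^{j}$ of $y$ has been found
on a path of generation $j-1$. Draw paths from this point until one is within
$\varrho^{j+1}$ of $y$ after a further time $\varrho^{2j}$. By scaling, each attempt
succeeds with probability at least $c\varrho^{d}$.

All these times are less than $T$, and each attempt needs one Gaussian vector. So
we find a point within $\varrho^{q+1}$ of $y$, on a path of generation $q$, at
expected cost at most $C\varrho^{-d}\varepsilon^{-8}$.

\paragraph{Step 2: interpolation.}
Fix nodes $a_{1},\ldots,a_{J}$ in the unit ball that are unisolvent for polynomials
of degree less than $\alpha$. If each node is moved by at most a small constant
$c$, they remain unisolvent, and the Lagrange weights at $0$ remain bounded.

Given $|x|\leq R$, apply Step 1 to each $y=x+\varepsilon^{1/\alpha}a_{j}$, with
$\varrho^{q+1}=c\,\varepsilon^{1/\alpha}$. Interpolate $f$ at the points found,
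evaluate the polynomial at $x$, and project the result onto $[0,1]$. By Taylor's
formula, this random number $\widehat{f}(x)$ always satisfies
$|\widehat{f}(x)-f(x)|\leq C\varepsilon$. Its expected cost is at most
$C\varepsilon^{-d/(\alpha(q+1))-8}$. For $|x|>R$ put $\widehat{f}(x)=0$.

\paragraph{Step 3: the estimate.}
Use auxiliary random numbers to simulate a Gaussian random walk $(X_{l})$ with the
law of $(W_{lh})$. Attach to each new position a fresh value $\widehat{f}(X_{l})$.
The pairs $Z_{l}=(X_{l},\widehat{f}(X_{l}))$ form a Markov chain. With rewards
$e^{-rlh}\widehat{f}(X_{l})$, its value is within $C\varepsilon$ of $U^{\star}(f)$,
because independent randomisation does not change the value of a stopping problem.

Apply Proposition~\ref{poly} with $\delta=\varepsilon$. Take the median of
$\lceil C\log(1/\varepsilon)\rceil$ runs and project it onto $[0,1]$. The mean error
is at most $C\varepsilon$, and the expected cost is at most
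$C\varepsilon^{-d/(\alpha(q+1))-3c_{1}-9}$. If the cost exceeds $1/\varepsilon$ times
this bound, abort and return $0$. This adds at most $\varepsilon$ to the mean error.
The function $f$ is evaluated only on paths of generation at most $q$, so the
theorem holds with $c_{0}=3c_{1}+10$.

\subsection{Proof of Corollary~\ref{cordyn}}

Let $f$ be one of the rewards constructed for Theorem~\ref{lower}, with smoothness
$\alpha+2$ and $r=0$. Note that $f(0)=0$. For a small constant $c$, the map
$\Phi(x)=x+cf(x)e_{1}$ is a diffeomorphism. By It\^{o}'s formula, $X=\Phi(W)$ belongs
to $\mathcal{D}_{\alpha}$, with
\[
b\circ\Phi=\tfrac{c}{2}(\Delta f)e_{1},\qquad\sigma\circ\Phi=D\Phi,\qquad
p_{t}(\Phi(y)|\Phi(x))=\frac{e^{-|y-x|^{2}/(2t)}}{(2\pi t)^{d/2}(1+c\,\partial_{1}f(y))}.
\]
Optional sampling gives $\sup_{\tau\leq T}\E[X_{\tau}^{1}]=c\,U^{\star}(f)$. All the
information allowed in the corollary can be computed from the underlying Brownian
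paths and from $f,Df,D^{2}f$ along them. So the algorithm yields an algorithm of
depth $q$ for $U^{\star}(f)$ on these rewards, and the proof of
Theorem~\ref{lower} applies.

\subsection{Proof of Proposition~\ref{poly}}

All constants in this proof are absolute. Fix $(l,z)$ and write $U=U_{l}(z)$.

A \textit{$(K,\rho,\lambda)$-model} is a Markov chain $H_{0},\ldots,H_{K}$, possibly
with random $H_{0}$, of the following kind. The state $H_{k}$ records the earlier
states, a date and state $(l_{k},z_{k})$ of the original chain, and real numbers
$M_{k}$ and $Y_{k}$. With $V_{k}=U_{l_{k}}(z_{k})-M_{k}$ we require:
\begin{description}
\item[(M1)] $V$ is a supermartingale and $V_{0}=U$;
\item[(M2)] $U-\rho\leq Y_{k}\leq V_{k}\leq U+\rho$ for all $k$;
\item[(M3)] $\E Y_{\tau}\geq U-\lambda$ for some stopping time $\tau\leq K$.
\end{description}
We call $\lambda$ the \textit{loss}. A \textit{move} of the model is a draw of
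$H_{0}$, or of $H_{k+1}$ given $H_{k}$. We write $\E_{k}$ for expectation given
$H_{k}$. The original problem, with $M_k=0$, is an $(L-l,1,0)$-model. We reduce $K$
and $\rho$ in turn.

\paragraph{Step 1: marking dates.}
Given a model and an integer $\nu\geq1$, let $Y_{k}^{\flat}$ be $Y_{k}$ rounded down
to a multiple of $2\rho/\nu$. Call $k$ a \textit{record} if
$Y_{j}^{\flat}<Y_{k}^{\flat}$ for all $j>k$. Put
\[
u_{k}=\PP(k\text{ is a record}\,|\,H_{k}),\qquad p_{k}=1-(1-u_{k})^{\nu}.
\]
Given the chain, \textit{mark} the dates independently with probabilities $p_{k}$.
To do this at date $k$, simulate $\nu$ independent continuations from $H_{k}$, and
mark $k$ if it is a record on at least one of them. The date $K$ is always marked.
Revealing the marks as the chain runs does not change its transition law.

Different records have different values of $Y^{\flat}$, so there are at most
$\nu+1$ records. Since $p_{k}\leq\nu u_{k}$,
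\begin{equation}
\E\sum_{k}p_{k}\leq2\nu^{2}.\label{few}
\end{equation}

Let $\tau$ be a stopping time of the chain. Call a date $j\geq\tau$ \textit{good} if
$Y_{j}^{\flat}\geq Y_{\tau}^{\flat}$. Let $\tau'$ be the first marked good date, or
$K$ if there is none. Then
\begin{equation}
\E_{\tau}Y_{\tau'}\geq Y_{\tau}-4\rho/\nu.\label{delay}
\end{equation}
Indeed, let $E_{j}$ be the event that $j$ is good and no earlier good date is
marked. The events $E_j\cap\{j\text{ is marked}\}$ are disjoint, so
$\sum_{j}\E_{\tau}[1_{E_{j}}p_{j}]\leq1$. The last good date is a record. Hence the
conditional probability that no good date is marked is at most
\[
\sum_{j}\E_{\tau}[1_{E_{j}}(1-u_{j})^{\nu}u_{j}]
\leq\frac1\nu\sum_{j}\E_{\tau}[1_{E_{j}}p_{j}]\leq\frac1\nu .
\]
On that event we lose at most $2\rho$, and otherwise at most $2\rho/\nu$. This
proves \eqref{delay}.

\paragraph{Step 2: fewer dates.}
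Observe the chain, with its history and marks, only at date $0$ and at the next
$2\nu^{3}$ marked dates. Freeze it if it reaches $K$ earlier. Then (M1) holds by
optional sampling, and (M2) is unchanged. By \eqref{few}, there are more than
$2\nu^{3}$ marks with probability at most $1/\nu$. Together with \eqref{delay}, this
shows that the result is a
\[
(2\nu^{3},\ \rho,\ \lambda+6\rho/\nu)\text{-model}.
\]
Each of its moves takes at most $2\nu(K+1)^{2}$ moves of the old model.

\paragraph{Step 3: a smaller range.}
Let $\mu$ exceed a large absolute constant, put $\eta=\rho\mu^{-8}$, and suppose that
$\lambda\leq\eta$. We turn a $(K,\rho,\lambda)$-model into a
\[
(K,\ \rho/\mu,\ \lambda+C\rho\mu^{-10})\text{-model}.
\]
The construction attaches three estimates to each state. They are generated from
that state with fresh randomness. For now we assume that they always lie in the
intervals prescribed below; Step 5 removes this assumption. After dividing all
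quantities by $\rho$, we may take $\rho=1$.

First attach $\widehat{V}_{k}\in[V_{k}-2\eta,V_{k}]$, and replace $Y_{k}$ by
$\max(Y_{k},\widehat{V}_{k})$. This preserves (M1)--(M3) and ensures that
$V_{k}-Y_{k}\leq2\eta$.

Apply Step 1 to this model with $\nu=\lceil\mu^{4}\rceil$, without adding the marks
to the state. Let $\sigma(k)$ be the first marked date at or after $k$, and put
\[
\Phi_{k}=\E_{k}Y_{\sigma(k)},\qquad
\Psi_{k}=\E_{k}Y_{\sigma(k+1)}=\E_{k}\Phi_{k+1}\quad(k<K),\qquad
D_{k}=V_{k}-\Phi_{k}.
\]
Clearly $\Phi_k\leq V_k$. For $\tau=k$ we have $\sigma(k)\leq\tau'$, so
\[
\Phi_{k}\geq\E_{k}V_{\sigma(k)}-2\eta\geq\E_kV_{\tau'}-2\eta\geq\E_{k}Y_{\tau'}-2\eta .
\]
By \eqref{delay},
\[
0\leq D_{k}\leq4\eta+4/\nu\leq8\mu^{-4}.
\]

Write the Doob decomposition of $V$ as $V_{k}=U+M_{k}^{*}-A_{k}$, with $A$
nondecreasing and $A_0=0$. Note that $\E A_{K}\leq1$. Let $Q$ be the martingale part
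of $D$, with $Q_{0}=0$. From $\Phi_{k}=p_{k}Y_{k}+(1-p_{k})\Psi_{k}$ we get
\[
D_{k}=p_{k}(V_{k}-Y_{k})+(1-p_{k})(A_{k+1}-A_{k}+\E_{k}D_{k+1}),
\]
and hence $D_{k}-\E_{k}D_{k+1}\leq2\eta p_{k}+A_{k+1}-A_{k}$. Also,
\[
\E_{k}D_{k+1}^{2}-(\E_{k}D_{k+1})^{2}\leq
\E_{k}D_{k+1}^{2}-D_{k}^{2}+2D_{k}(D_{k}-\E_{k}D_{k+1}).
\]
Summing over $k$ and using \eqref{few} yields
\begin{equation}
\E Q_{K}^{2}\leq64\mu^{-8}+16\mu^{-4}(4\eta\nu^{2}+1)\leq C\mu^{-4}.\label{Q}
\end{equation}

Next, with $\vartheta=\mu^{-10}/(K+1)$, attach
$\widehat{\Phi}_{k}\in[\Phi_{k},\Phi_{k}+\vartheta]$ and
$\widehat{\Psi}_{k}\in[\Psi_{k}-\vartheta,\Psi_{k}]$. Put
\[
B_{k}=\sum_{j<k}(\widehat{\Phi}_{j}-\widehat{\Psi}_{j}),\qquad
\widetilde{M}_{k}=\sum_{j<k}(\widehat{\Phi}_{j+1}-\widehat{\Psi}_{j})
=\widehat{\Phi}_{k}-\widehat{\Phi}_{0}+B_{k}.
\]
The martingale part of $\Phi$ is $M^{*}-Q$. So $\widetilde{M}=M^{*}-Q+e$, where $e$
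is nondecreasing and $0\leq e_{k}\leq2\mu^{-10}$. We thus have two expressions for
the corrected value:
\begin{equation}
V_{k}-\widetilde{M}_{k}-U=Q_{k}-A_{k}-e_{k}
=-B_{k}+\bigl[(V_{k}-\widehat{\Phi}_{k})-(V_{0}-\widehat{\Phi}_{0})\bigr].\label{two}
\end{equation}
The square bracket is at most $9\mu^{-4}$ in absolute value.

Let $\zeta$ be the first $k<K$ with $|B_{k+1}|>1/(2\mu)$, or $K$ if there is none.
This is a stopping time, since $B_{k+1}$ is known at date $k$. The new model is the
chain frozen at $\zeta$, with $M$ replaced by $M+\widetilde{M}$ and $Y$ replaced by
$Y-\widetilde{M}$. The first expression in \eqref{two} gives (M1). The second gives
(M2) with range $1/\mu$, because $|B_{k}|\leq1/(2\mu)$ for $k\leq\zeta$ and
$V_k-Y_k\leq2\eta$.

For (M3), let $\tau$ be the stopping time of the old model. Then
$\E A_{\tau}=U-\E V_{\tau}\leq\lambda\leq\mu^{-8}$. If $\zeta<\tau$, then \eqref{two}
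at $k=\zeta+1$ gives $A_{\tau}+\max_{k}|Q_{k}|\geq1/(4\mu)$. By Markov's inequality,
Doob's inequality and \eqref{Q}, we get $\PP(\zeta<\tau)\leq C\mu^{-2}$. On
$\{\zeta<\tau\}$ we have
$Y_{\zeta}\geq V_{\zeta}-2\eta\geq\E_{\zeta}Y_{\tau}-2\eta$. Therefore
\[
\E[Y_{\tau\wedge\zeta}-\widetilde{M}_{\tau\wedge\zeta}]\geq
\E Y_{\tau}-2\eta\,\PP(\zeta<\tau)-2\mu^{-10}\geq U-\lambda-C\mu^{-10},
\]
as required.

\paragraph{Step 4: iteration.}
Put
\[
\mu_{0}=\delta^{-1/9},\qquad\mu_{i+1}=\mu_{i}^{8/9},\qquad\rho_{i}=\delta\mu_{i}^{9}.
\]
Then $\rho_{0}=1$ and $\rho_{i+1}=\rho_{i}/\mu_{i}$. Let $\mu_{*}\geq2^{9}$ be a large
constant, and let $I$ be the first index with $\mu_{I}<\mu_{*}$.

Start from the original problem. At stage $i=0,\ldots,I-1$, apply Step 2 with
$\nu=\lceil\mu_{i}^{10}\rceil$ and then Step 3 with $\mu=\mu_{i}$. At this stage
$\eta=\delta\mu_{i}$, and the loss grows by at most $C\delta/\mu_{i}$. Since
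$\mu_{i+1}\leq\mu_{i}/2$ for $i<I$, the total loss never exceeds
$2C\delta/\mu_{*}\leq\delta/4$. In particular, the condition $\lambda\leq\eta$ holds
at every stage.

Now $\rho_{I}\leq\delta\mu_{*}^{9}$. One more application of Step 2, with
$\nu=\lceil24\mu_{*}^{9}\rceil$, gives a model with a constant number $K_{*}$ of
dates. Its optimal expected reward lies in $[U-\delta/2,U]$.

Solve this model by backward induction on a random tree \cite{BG97}, with $n_{*}$
draws of $H_0$ and $n_{*}$ successors of each node. Each level adds at most
$\rho_{I}/\sqrt{n_{*}}$ to the mean absolute error. For a suitable constant $n_{*}$,
the result is thus within $\delta$ of $U$ with probability at least $7/8$. This
takes a constant number $C_{*}$ of moves of the last model.

\paragraph{Step 5: the estimates and the cost.}
At stage $i$ use the sample size $n_{i}=\lceil\mu_{i}^{a}\rceil$, with a constant $a$
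to be chosen. For $\widehat{V}_{k}$, run the whole algorithm $n_{i}$ times
independently from $(l_{k},z_{k})$ with accuracy $\eta=\delta\mu_{i}$. Take the median
and subtract $M_{k}+\eta$. Since $2\delta\leq\eta\leq1$, this recursion terminates,
and by induction each of these runs succeeds with probability at least $3/4$. For
$\widehat{\Phi}_{k}$ and $\widehat{\Psi}_{k}$, average $n_{i}$ independent samples of
$Y_{\sigma(k)}$ and $Y_{\sigma(k+1)}$, and shift by half the length of the prescribed
interval.

After Step 2 of stage $i$ there are at most $\mu_{i}^{C}$ dates. So, by Hoeffding's
inequality, each estimate misses its interval with conditional probability at most
$2\exp(-\mu_{i}^{a-C})$. Here and below $C$ does not depend on $a$.

One move of the model produced by stage $i$ needs at most $\mu_{i}^{a+C}$ estimates
of that stage. It also needs at most $\mu_{i}^{a+C}$ moves of the preceding model,
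because $\mu_{i-1}=\mu_{i}^{9/8}$. For $i=0$ the latter bound has an extra factor
$L^{2}$. Since $\prod_{j\geq i}\mu_{j}\leq\mu_{i}^{9}$, the whole run uses at most
$C_{*}\mu_{i}^{9(a+C)}$ estimates of stage $i$, not counting those inside recursive
calls.

Compare the algorithm with an ideal version, in which any estimate that misses its
interval is replaced by the exact quantity. Steps 3 and 4, and the bounds just
given, apply to the ideal version. The two versions agree unless a replacement
occurs. This has probability at most
\[
2C_{*}\sum_{i<I}\mu_{i}^{9(a+C)}\exp(-\mu_{i}^{a-C})\leq\frac18
\]
if $a$ is a sufficiently large constant. So the algorithm succeeds with probability
at least $3/4$.

Finally, let $\mathcal{C}(\delta)$ be its maximal cost over all $(l,z)$. The counts
above give constants $C',C''$ such that
\[
\mathcal{C}(\delta)\leq C'\sum_{i<I}\mu_{i}^{C''}\mathcal{C}(\delta\mu_{i})
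+C'(L/\delta)^{C''}.
\]
Choose $c_{1}\geq C''+1$ with $2C'\mu_{*}^{C''-c_{1}}\leq1/2$. Then
$C'\sum_{i<I}\mu_{i}^{C''-c_{1}}\leq1/2$, and induction on
$\lfloor\log_{2}(1/\delta)\rfloor$ gives
$\mathcal{C}(\delta)\leq2C'(L/\delta)^{c_{1}}$.

\end{document}
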